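# A Short Proof of Blind Separability for the Temporal Predictability Method

Claude

*Autonomous unpublished manuscript*

**This letter gives a short proof of the separability theorem of Xie, Zhou, Yang, and Fu (2009). For an invertible mixture of uncorrelated, stationary, ergodic sources, with exact covariances and a sufficiently long record, the temporal predictability method separates the sources for some choice of its parameters if and only if their autocorrelations are pairwise different. The proof reads off one coefficient of a polynomial. It also settles records of any fixed length. There the published criterion is correct if the predictor starts at zero. It is false as printed if the predictor starts at the first sample, and for that case we give a counterexample and the exact criterion.**

## 1 Introduction

In blind source separation (BSS), one observes

$$\mathbf{x}(t)=\mathbf{A}\mathbf{s}(t),\qquad t=1,\ldots,T, \tag{1.1}$$

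where neither the sources $\mathbf{s}=(s_1,\ldots,s_n)^{\mathrm T}$ nor the invertible matrix $\mathbf{A}\in\mathbb{R}^{n\times n}$ is known. The task is to find, for each $i$, a vector $\mathbf{w}$ such that $\mathbf{w}^{\mathrm T}\mathbf{x}$ is a nonzero multiple of $s_i$.

Second-order methods do this by diagonalizing covariance matrices (Tong, Liu, Soon, & Huang, 1991; Belouchrani, Abed-Meraim, Cardoso, & Moulines, 1997; Parra & Sajda, 2003). The temporal predictability method of Stone (2001) uses the covariances of the errors of two exponentially weighted predictors. Xie, He, and Fu (2005) recast it in terms of covariance rates. Xie et al. (2009) then stated that it separates the sources exactly when their autocorrelations differ. Theirs is the only earlier proof we know. It examines the eigenvector matrix entry by entry, expands the error variance as a polynomial in the smoothing parameter, and recovers the autocorrelations from all the coefficients by a calculation that is not shown.

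We keep their polynomial but need only one of its coefficients, which is determined by the first lag at which two sources differ (theorem 1). This gives their main result (corollary 1), together with a single pair of parameters that extracts every extractable source. The eigenvalue step (theorem 2) takes one matrix identity. That step is standard, as in Tong et al. (1991) and Parra and Sajda (2003), and is proved here for completeness.

One statement of Xie et al. needs correction. Their theorem 4 says that two sources have equal covariance rates for all parameters exactly when their autocorrelations agree at lags $1,\ldots,T-1$. We prove this as stated for the initialization in their footnote 1. For the initialization in their main text it fails for every $T\ge2$ (section 5.1). We give the exact criterion for that case and show that the main result holds once $T$ is large enough.

Throughout, the sources are real and wide-sense stationary, have zero mean and unit variance, and are mutually uncorrelated at all lags. Their autocorrelations are $\rho_i(\tau)=E[s_i(t)s_i(t+\tau)]$. They are ergodic in the sense that

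$$v_i(T):=E\Big[\Big(\frac1T\sum_{t=1}^T s_i(t)\Big)^2\Big]=\frac1{T^2}\sum_{t,t'=1}^T\rho_i(|t-t'|)\longrightarrow0\quad(T\to\infty). \tag{1.2}$$

Strictly stationary ergodic sources satisfy this by the mean ergodic theorem. Note that $\rho_i(1)<1$, since otherwise $s_i$ would be constant in time and $v_i\equiv1$. We take $T\ge2$. All covariances are exact expectations, so estimation error is not considered.

## 2 Prediction Errors and Covariance Rates

For $\lambda\in[0,1]$, the predictor of a signal $s$ and its error are

$$\bar s(t)=\lambda\bar s(t-1)+(1-\lambda)s(t-1),\quad \bar s(1)=\varepsilon s(1),\qquad f_s^{(\lambda)}(t)=s(t)-\bar s(t). \tag{2.1}$$

We call $\varepsilon=1$ the *matched start* and $\varepsilon=0$ the *zero start*. These are the initializations in the main text and the footnote of Xie et al. (2009), respectively. The error variance and the *covariance rate* of source $i$ are

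$$c_i^\lambda=E\big[f_{s_i}^{(\lambda)}(T)^2\big],\qquad \gamma_i(\lambda_L,\lambda_S)=c_i^{\lambda_L}/c_i^{\lambda_S}. \tag{2.2}$$

The pair $(\lambda_L,\lambda_S)$ is *admissible* if all $n$ denominators are positive. Section 4 shows that one may also average over the record or pass to the steady state.

Unrolling the recursion gives $f_s^{(\lambda)}(T)=\sum_{k=0}^{T-1}a_k\,s(T-k)$, where

$$a_0=1,\qquad a_k=-(1-\lambda)\lambda^{k-1}-\varepsilon\lambda^{k}\,\mathbf 1_{\{k=T-1\}}\quad(1\le k\le T-1). \tag{2.3}$$

Hence $c_i^\lambda=Q_\lambda(\rho_i)$, where

$$Q_\lambda(h)=\sum_{k,l=0}^{T-1}a_ka_l\,h(|k-l|) \tag{2.4}$$

is linear in the sequence $h$ and is a polynomial in $\lambda$.

**Theorem 1 (first lag).** *If $1\le m\le T-1$ and $h(0)=\cdots=h(m-1)=0$, then*

$$Q_\lambda(h)=-2h(m)\lambda^{m-1}+O(\lambda^m)\qquad(\lambda\to0).$$

**Proof.** Only terms with $|k-l|\ge m$ contribute. Since $a_k=-\lambda^{k-1}+O(\lambda^k)$ for $k\ge1$, those with an index above $m$ are $O(\lambda^m)$. The remaining terms are $(0,m)$ and $(m,0)$, and they add up to $2a_mh(m)$. ∎

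To apply this to rates, we fix the denominator at $\lambda_0=1-\varepsilon$. The error is then $s(T)$ for the zero start and $s(T)-s(T-1)$ for the matched start. In both cases $c_i^{\lambda_0}>0$, so every pair $(\lambda,\lambda_0)$ is admissible. Define the *profile* of source $i$ by

$$\varphi_i(\tau)=\frac{\rho_i(\tau)-\varepsilon}{c_i^{\lambda_0}}=\begin{cases}\rho_i(\tau)&\text{(zero start)},\\[1mm] \dfrac{\rho_i(\tau)-1}{2(1-\rho_i(1))}&\text{(matched start)}.\end{cases} \tag{2.5}$$

It does not depend on $T$, and $\varphi_i(0)=1-\varepsilon$ for every source. For the matched start the weights $a_k$ sum to zero, so $Q_\lambda$ vanishes on constant sequences. Therefore, for either start,

$$\gamma_i(\lambda,\lambda_0)=Q_\lambda(\varphi_i),\qquad \gamma_i(\lambda_L,\lambda_S)=Q_{\lambda_L}(\varphi_i)/Q_{\lambda_S}(\varphi_i). \tag{2.6}$$

That zero-sum weights see only the variogram $1-\rho_i$ is familiar from geostatistics (Matheron, 1973). Muehlmann, Filzmoser, and Nordhausen (2021) use variogram matrices for spatial BSS.

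## 3 Separability Analysis

Let $\mathbf{C}_{\mathbf x}^\lambda$ be the covariance matrix of the prediction errors of the components of $\mathbf x$ at time $T$. The method solves

$$\mathbf{C}_{\mathbf x}^{\lambda_L}\mathbf w=\mu\,\mathbf{C}_{\mathbf x}^{\lambda_S}\mathbf w,\qquad \mathbf w\ne\mathbf 0, \tag{3.1}$$

and outputs $\mathbf w^{\mathrm T}\mathbf x$. An admissible pair *extracts* $s_i$ if, for some eigenvalue $\mu$, every associated eigenvector outputs a nonzero multiple of $s_i$. The sources are *separable* if one admissible pair extracts them all. The proofs for this section are in the appendix.

**Theorem 2.** *For an admissible pair, the eigenvalues of equation 3.1, with multiplicity, are $\gamma_1,\ldots,\gamma_n$. The pair extracts $s_i$ if and only if $\gamma_i\ne\gamma_j$ for all $j\ne i$. Thus each simple eigenvalue yields one source, and no other source is extracted.*

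This contains theorems 2 and 3 of Xie et al. (2009). It remains to decide when two rates can be made different.

**Theorem 3.** *Fix $T$ and either start. If $\varphi_i=\varphi_j$ at lags $1,\ldots,T-1$, then $\gamma_i=\gamma_j$ for every admissible pair. Otherwise $\gamma_i(\lambda,\lambda_0)\ne\gamma_j(\lambda,\lambda_0)$ for all but finitely many $\lambda\in[0,1]$.*

For the zero start, $\varphi_i=\rho_i$, and this gives theorem 4 of Xie et al. as stated. For the matched start, it says that the rates always agree exactly when $1-\rho_i$ and $1-\rho_j$ are proportional at lags $1,\ldots,T-1$. Ergodicity removes the constant of proportionality.

**Theorem 4.** *Take the matched start.*

*(a) $\rho_i=\rho_j$ at lags $1,\ldots,T-1$ if and only if $\varphi_i=\varphi_j$ at those lags and $v_i(T)=v_j(T)$.*

*(b) $\rho_i=\rho_j$ at all lags if and only if $\varphi_i=\varphi_j$ at all lags.*

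**Corollary 1 (main theorem).** *Under the assumptions of section 1, and for either start, there is a $T_0$, depending on the sources, such that the following hold for every $T\ge T_0$.*

*(i) Some admissible pair extracts $s_i$ if and only if the sequence $\rho_i$ differs from $\rho_j$ for every $j\ne i$.*

*(ii) For all but finitely many $\lambda\in[0,1]$, the pair $(\lambda,\lambda_0)$ extracts all such sources at once.*

*In particular, the sources are separable if and only if their autocorrelations are pairwise different.*

*For the zero start, these statements also hold at every $T\ge2$, with autocorrelations compared at lags $1,\ldots,T-1$. The same is true for the matched start whenever $v_1(T)=\cdots=v_n(T)$.*

The last condition covers the idealization in which the mean over the record equals the expectation, that is, $v_i(T)=0$.

## 4 Parameters and Averaging

This section is not needed for corollary 1. It shows that the result does not depend on the special value $\lambda_0$ or on evaluating the error at time $T$.

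**Choice of parameters.** Suppose that $\varphi_i$ and $\varphi_j$ differ at a lag below $T$. By theorem 3, $c_i^{\lambda_L}c_j^{\lambda_S}-c_j^{\lambda_L}c_i^{\lambda_S}$ is a nonzero polynomial in $(\lambda_L,\lambda_S)$. Each $c_i^{\lambda_S}$ is also a nonzero polynomial. Hence almost every pair in $[0,1]^2$ serves in corollary 1(ii), including almost every pair with $0<\lambda_S<\lambda_L<1$.

Theorem 1 also gives an explicit range. Let $h=\varphi_i-\varphi_j$, let $m<T$ be its first nonzero lag, and put $M=\sup_\tau|h(\tau)|<\infty$. Equation 2.3 gives $\sum_k|a_k|\le2$ and $\sum_{k>m}|a_k|\le\lambda^m$, so

$$|Q_\lambda(h)-2a_mh(m)|\le4M\lambda^m.$$

Since $|a_m|\ge(1-\lambda)\lambda^{m-1}$, the two rates at $(\lambda,\lambda_0)$ differ whenever

$$0<\lambda<\frac{|h(m)|}{|h(m)|+2M}. \tag{4.1}$$

**Averaging over the record.** Stone (2001) sums the squared errors over time. Accordingly, replace $c_i^\lambda$, $\mathbf C_{\mathbf x}^\lambda$, and $Q_\lambda$ by their averages over the evaluation times $t=1,\ldots,T$. In theorem 1, the times $t\le m$ contribute zero and each later time contributes the same leading term. That term is therefore multiplied by $1-m/T>0$. With the profiles unchanged, the first identity in equation 2.6 acquires a positive factor common to all sources. Theorems 2 to 4 and corollary 1 then hold with the same proofs.

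**Steady state.** Restrict the parameters to $[0,1)$ and let $T\to\infty$. For both starts the weights converge in $\ell^1$ to $a_0=1$ and $a_k=-(1-\lambda)\lambda^{k-1}$ for $k\ge1$. These sum to zero, so equation 2.6 holds with the matched-start profiles and $\lambda_0=0$. Theorem 2 and the derivation of equation 4.1 are unchanged. With theorem 4(b), they give corollary 1(i) in the steady state, and they give (ii) for all sufficiently small $\lambda>0$.

## 5 Examples

**5.1 Different Autocorrelations with Equal Rates.** Fix $T\ge2$. Let $s_1$ be unit gaussian white noise. Let $s_2$ be an independent stationary gaussian process with zero mean, unit variance, and

$$\rho_2(\tau)=\frac1{2T}\quad(1\le\tau\le T-1),\qquad \rho_2(\tau)=0\quad(\tau\ge T).$$

Such a process exists because its spectrum, $1+T^{-1}\sum_{\tau=1}^{T-1}\cos\tau\omega$, is positive. Both sources have a finite range of dependence and so are ergodic.

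For the matched start, $\varphi_1=\varphi_2=-1/2$ at lags $1,\ldots,T-1$. By theorem 3 the rates agree for all parameters, although the autocorrelations differ at each of these lags. For example, when $T=3$,

$$c_1^\lambda=2(1-\lambda+\lambda^2),\qquad c_2^\lambda=\tfrac56\,c_1^\lambda .$$

This refutes theorem 4 of Xie et al. (2009) as printed. The gap is at the end of their proof, which passes from equal ratios to equal numerators when only proportionality follows. The example also shows that $T_0$ must depend on the sources. These two sources become separable with one more sample, or with the zero start.

**5.2 Equal Autocorrelations.** Suppose that $\rho_i=\rho_j$ with $i\ne j$. Replace $s_i,s_j$ by $(s_i\pm s_j)/\sqrt2$ and adjust $\mathbf A$ so that $\mathbf x$ is unchanged. The new sources satisfy every assumption of section 1. Hence, under those assumptions alone, no rule for choosing an eigenvector within a repeated eigenspace can be guaranteed to find $s_i$. This is the classical rotational ambiguity of second-order BSS.

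## 6 Conclusion

The separability theorem follows from two observations. The generalized eigenvalues are the covariance rates of the sources, and the first lag at which two profiles differ gives a nonzero coefficient in the difference of their rates. For the zero start, the profile is the autocorrelation itself. For the matched start, it is a normalized variogram, which determines the autocorrelation of an ergodic source when all lags are available.

## Appendix

**Proof of Theorem 2.** The predictor is linear and the sources are uncorrelated, so $\mathbf C_{\mathbf x}^\lambda=\mathbf A\operatorname{diag}(c_i^\lambda)\mathbf A^{\mathrm T}$. Hence

$$\mathbf{C}_{\mathbf x}^{\lambda_L}-\mu\mathbf{C}_{\mathbf x}^{\lambda_S}=\mathbf A\operatorname{diag}\big(c_i^{\lambda_S}(\gamma_i-\mu)\big)\mathbf A^{\mathrm T},$$

and the determinant gives the eigenvalues. With $\mathbf u=\mathbf A^{\mathrm T}\mathbf w$, the output is $\mathbf u^{\mathrm T}\mathbf s$, and equation 3.1 reads $(\gamma_i-\mu)u_i=0$ for all $i$. The outputs for $\mu$ are therefore exactly the nonzero linear combinations of the sources with rate $\mu$. They are all multiples of $s_i$ precisely when $s_i$ is the only such source. ∎

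**Proof of Theorem 3.** Put $h=\varphi_i-\varphi_j$, so that $h(0)=0$. If $h$ vanishes at all lags below $T$, the rates agree by equation 2.6. Otherwise let $m$ be its first nonzero lag. By equation 2.6 and theorem 1,

$$\gamma_i(\lambda,\lambda_0)-\gamma_j(\lambda,\lambda_0)=Q_\lambda(h)=-2h(m)\lambda^{m-1}+O(\lambda^m).$$

This is a nonzero polynomial, so it has finitely many roots. ∎

**Proof of Theorem 4.** The forward implications are immediate from equations 1.2 and 2.5. Conversely, equal profiles at lags below $T$ give $1-\rho_i=\kappa(1-\rho_j)$ at those lags, where $\kappa=(1-\rho_i(1))/(1-\rho_j(1))$. Averaging over the lags $|t-t'|$, as in equation 1.2, yields

$$1-v_i(T)=\kappa\,(1-v_j(T)).$$

In (a), $v_i(T)=v_j(T)$, and this value is below 1 because $\rho_j\le1$ and $\rho_j(1)<1$. Thus $\kappa=1$. In (b), the identity holds for every $T$, and letting $T\to\infty$ gives $\kappa=1$. ∎

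**Proof of Corollary 1.** There are finitely many pairs of sources. So theorems 2 and 3 give (i) and (ii) for every $T$, with profiles at lags below $T$ in place of autocorrelations. For the zero start the profiles are the autocorrelations, and for the matched start with equal $v_i(T)$, theorem 4(a) applies. This proves the statements for fixed $T$.

In general, by equation 2.5 and theorem 4(b), two sources have different autocorrelations exactly when their profiles differ at some lag. Choose one such lag for each such pair, and take $T_0\ge2$ larger than all of them. ∎
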